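# HOW LARGE MUST THE EXTRA SAMPLE BE? MINIMAX RATES FOR DEPENDENT CURRENT STATUS CENSORING WITH OR WITHOUT MISSING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifetime $X$ is current status censored by a monitoring time $Z$, and the two are independent given an auxiliary vector $V\in[0,1]^d$. The density of $(V,Z)$ is unknown. A censored sample of size $n$, possibly with right or left missing, is supplemented by an extra sample of size $m$ from $(V,Z)$. We assume that the cdf of $X$ has known integer Sobolev smoothness $\alpha\ge2$, and that the density of $(V,Z)$ is bounded below and has known Hölder smoothness $\gamma>0$ in $v$. No smoothness is required of this density in $z$, or of the conditional cdf of $X$. For the cdf and the density of $X$ we find the minimax mean integrated squared error, up to constant factors, for all large $n$ and $m$. It passes through up to five regimes as $m$ grows. Under missing, the rate available with a known monitoring density is attainable if and only if $m$ is at least of order $n^\kappa$. The exponent $\kappa$ is explicit, and it equals one exactly when $\gamma\ge d\alpha/(2\alpha+1)$. Without missing, the same holds with $m+n$ in place of $m$.

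*Key words and phrases.* Dependent censoring, extra sample, minimax lower bound, missing, nuisance function, principal components.

## 1. Introduction.

Under current status censoring (CSC), a lifetime $X$ is seen only through a monitoring time $Z$ and the status $\Delta:=\mathbf 1(X\le Z)$. In dependent CSC, $X$ and $Z$ are independent only conditionally on an auxiliary vector $V$. Following Efromovich (2021), we consider a main sample of size $n$ of one of three types:

- CSC without missing, a sample from $(V,Z,\Delta)$;
- right missing CSC (RMCSC), a sample from $(\Delta V,\Delta Z,\Delta)$;
- left missing CSC (LMCSC), a sample from $((1-\Delta)V,(1-\Delta)Z,\Delta)$.

Let $f(v,z)$ be the density of $(V,Z)$, called the monitoring density. Observations with $\Delta=1$ have subdensity $h(v,z):=f(v,z)F^{X|V}(z|v)$, and so
$$F^X(z)=\int\frac{f^V(v)}{f(v,z)}\,h(v,z)\,dv.\tag{1.1}$$
Under missing, the main sample does not identify $f$. The remedy proposed in Efromovich (2021) is an independent extra sample, of size $m$, from $(V,Z)$. For example, a registry may store the age at testing and the risk factors only for people who test positive. A survey of tested people, which need not ask about the outcome, then provides the extra sample.

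Two results of that paper suggest that this remedy is cheap. By its Theorem 3.2, if $X$ and $Z$ are independent, an extra sample of order $n$ preserves the optimal rate $n^{-2\alpha/(2\alpha+1)}$ for an $\alpha$-fold differentiable cdf, even if the density of $Z$ has only one derivative. By its Theorems 6.1 and 6.2, dependence does not change this rate if the conditional density of $Z$ is known. No risk bound is given there for dependence together with an unknown monitoring density. We determine exactly how far the two results can be combined.

**ASSUMPTION 1.** The variables $X$ and $Z$ take values in $[0,1]$ and are conditionally independent given $V\in[0,1]^d$. For an integer $\alpha\ge2$ and $Q>0$, the cdf $F^X$ belongs to the class $\mathcal F(\alpha,Q)$ of cdfs $F$ such that $F(0)=0$, $F(1)=1$, $F^{(\alpha-1)}$ is absolutely continuous on $[0,1]$, and $\int_0^1[F^{(\alpha)}]^2\le Q$.

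For $\gamma>0$, let $\|\cdot\|_\gamma$ be the Hölder norm on $[0,1]^d$. It is the largest of the sup-norms of the derivatives of order at most $\lceil\gamma\rceil-1$ and of the Hölder constants, with exponent $\gamma-\lceil\gamma\rceil+1$, of the highest of these derivatives.

**ASSUMPTION 2.** For constants $0<c_*<1<c^*$ and every $z$, the function $f(\cdot,z)$ belongs to $\mathcal H:=\{\phi:\phi\ge c_*,\ \|\phi\|_\gamma\le c^*\}$.

Thus $f$ may be arbitrarily rough in $z$. Of $F^{X|V}(z|v)$ we know only that it is a cdf in $z$ and that its average over $V$ is smooth.

We find the minimax mean integrated squared error (MISE) under these assumptions, with no logarithmic gap. An extra sample of order $n$ suffices if and only if $\gamma\ge d\alpha/(2\alpha+1)$. For rougher densities it must be polynomially larger than the main sample, and the required exponent has two further change points.

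We now turn to earlier work. Efromovich (2022) gives a simpler adaptive and sharp minimax estimator for CSC. Current status data with covariates are studied by van der Laan and Robins (1998) and van der Vaart and van der Laan (2006), whose methods rely on models for, or sufficiently good estimates of, the nuisance functions. Robins and Ritov (1997) explain why some restriction of this kind is needed. Formula (1.1) also defines a dose-response curve. For such curves, Bonvini and Kennedy (2022) obtain one-sample upper bounds with Hölder nuisance functions and leave a matching lower bound open.

The closest minimax results concern conditional treatment effects; see Kennedy et al. (2024) and Hou and Li (2026) for pointwise loss, and Liu and Neykov (2026) for global losses. At $m=n$ our rate has the same form as the rate of Kennedy et al., with one change point. We are not aware of earlier results that give the two-sample rate for (1.1), or the terms $\varepsilon_2$ and $\varepsilon_4$ defined below.

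Several tools are borrowed. Lower bounds from mixtures of randomly signed bumps go back to Birgé and Massart (1995) and Robins et al. (2009), and their combination with Assouad's lemma is discussed by Liu and Neykov (2026). Bias correction by products of independent projection estimates, with a restriction on their joint resolution, is used by Kerkyacharian and Picard (1996) and Robins et al. (2017). We add two ingredients. Monotonicity of the conditional cdf replaces all smoothness of the nuisance functions in time. Also, the extra sample is used to learn a low-dimensional space that contains most of the bias, in the spirit of principal component regression.

Section 2 presents the lower bound, Section 3 the estimator, and Section 4 the required size of the extra sample. Section 5 lists what remains open. Proofs are in the Appendix.

In what follows,
$$a:=1/\alpha,\qquad r:=d/\gamma,$$
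and $\beta=0$ and $\beta=1$ refer to the cdf and the density. Positive constants $c$ and $C$ depend only on $(\alpha,Q,d,\gamma,c_*,c^*)$. We write $\|\cdot\|$ for the $L_2$-norm of a function or the operator norm of a matrix, and $|\cdot|$ for the Euclidean norm.

## 2. Lower minimax bounds for CDF and density.

Introduce the minimax MISE
$$\mathcal R_\beta(n,m):=\inf_{\tilde\Psi}\ \sup\ \mathbb E\|\tilde\Psi-(F^X)^{(\beta)}\|^2 .$$
The infimum is over all estimators based on the two samples, and the supremum is over all distributions satisfying Assumptions 1 and 2. Set
$$\varepsilon_1:=\min(n,m)^{-\frac1{2+a}},\qquad \varepsilon_2:=m^{-\frac4{5+2a+r}},$$
$$\varepsilon_3:=(nm)^{-\frac1{2+a+r}},\qquad \varepsilon_4:=m^{-\frac2{4+a+r}},\qquad \varepsilon_5:=(nm)^{-\frac1{2+r}},$$
and
$$\varepsilon(n,m):=\max\{\varepsilon_1,\ \varepsilon_2,\ \min(\varepsilon_3,\varepsilon_4),\ \varepsilon_5\}.\tag{2.1}$$
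Let $m^*:=m$ for RMCSC and LMCSC, and $m^*:=m+n$ for CSC without missing.

**THEOREM 2.1.** *Let Assumptions 1 and 2 hold and $\beta\in\{0,1\}$. In each of the three models, for all sufficiently large $n$ and $m^*$,*
$$\mathcal R_\beta(n,m)\ge c\,[\varepsilon(n,m^*)]^{2(\alpha-\beta)/\alpha}.\tag{2.2}$$
*The bound remains valid if $V$ is known to be uniform.*

The five terms have the following meaning. The term $\varepsilon_1$ is already present under independence.

The term $\varepsilon_2$ is caused by missing. Opposite fine oscillations of $f$ and $F^{X|V}$ can leave $h$ unchanged while changing $F^X$ at second order. No main sample can detect them, however large it is. Monotonicity limits how fast they can vary in $z$, and this limit enters the exponent.

The other three terms come from a correlation between small oscillations of $f$ in $v$ and large oscillations of $F^{X|V}$ in $v$. The resulting bias is proportional to an unknown function $g(z)$. Estimating $g$ from pairs of one main and one extra observation with nearby values of $V$ costs $\varepsilon_3$. Pairs of extra observations reveal $g(z)g(z')$, and hence $g$ up to its sign, at the cost $\varepsilon_4$. The sign must still be learned with the help of the main sample, and this costs $\varepsilon_5$.

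## 3. Rate-minimax estimator for CDF and density.

It is enough to treat RMCSC with $r\ge2$. The reflection $(X,Z)\mapsto(1-X,1-Z)$ converts LMCSC into RMCSC. Without missing, we reduce one half of the main sample to RMCSC data and add the other half to the extra sample. If $r<2$, we lower $\gamma$ to $d/2$ and enlarge $c^*$ if necessary. This loses nothing, because $\varepsilon(n,m)=\varepsilon_1$ at $r=2$.

Write $\varepsilon:=\varepsilon(n,m)$. By (2.1),
$$\min(n,m)\ge\varepsilon^{-2-a},\qquad m^2\ge\varepsilon^{-2-a-(r+1)/2},\qquad nm\ge\varepsilon^{-2-r}.\tag{3.1}$$
We speak of *Case 1* if $nm\ge\varepsilon^{-2-a-r}$, and of *Case 2* otherwise. In Case 2 we have $\varepsilon\ge\varepsilon_4$ and $m<\varepsilon^{-r}$. Therefore
$$m^2\ge\varepsilon^{-4-a-r},\qquad r>4+a,\qquad m\ge\varepsilon^{-4-a}\qquad\text{in Case 2}.\tag{3.2}$$

Let $P_k$ be the orthogonal projection, acting on $v$, onto piecewise polynomials of degree less than $\gamma$ on dyadic cubes of side $2^{-k}$. Set $D_0:=P_0$, $D_k:=P_k-P_{k-1}$ and $N_k:=2^{dk}$. We use three standard facts:

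- The ranks of $P_k$ and $D_k$ are at most $CN_k$.
- Their kernels are bounded by $CN_k$ and vanish unless both arguments lie in one dyadic cube of side $\min(1,2^{1-k})$.
- $\|\phi-P_k\phi\|_\infty\le C2^{-\gamma k}\|\phi\|_\gamma$.

Let $J$ be the power of two in $[\varepsilon^{-a},2\varepsilon^{-a})$. Let $\varphi(z)\in\mathbb R^{\alpha J}$ list the orthonormal Legendre polynomials of degree less than $\alpha$ on the dyadic intervals of length $1/J$. Then $|\varphi(z)|^2\le CJ$.

For a function $\phi(v,z)$ and an interval $I$, let $\phi_I(v)$ be its average over $z\in I$. For a dyadic length $\eta$, put $\phi_\eta(v,z):=\phi_I(v)$, where $I$ is the dyadic interval of length $\eta$ containing $z$. Finally, set
$$\delta:=\varepsilon^{(1+a)/(r+5/2)}\ge\varepsilon^{1/3},\qquad p:=\lceil r\rceil+2.$$
Split the extra sample into $p+4$ parts of size $m_0:=\lfloor m/(p+4)\rfloor$, and denote the averages over these parts by $\mathbb A_0,\dots,\mathbb A_{p+3}$. The estimator is constructed in five steps.

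*Step 1: Randomized times.* Let $\eta_*$ be the dyadic length in $(\varepsilon/2,\varepsilon]$. Replace each observed monitoring time by an independent uniform point of its dyadic interval of length $\eta_*$. In the rest of this section and in Sections A.2 and A.3, $f$ and $h$ denote the densities after this change. Put $G:=h/f$ and $\theta(z):=\int G(v,z)f^V(v)\,dv$.

*Step 2: Pilot estimate.* Choose $k_*$ with $2^{-\gamma k_*}\asymp\delta$. For each dyadic $I$ of length $\eta_*$, compute $\eta_*^{-1}\mathbb A_0\{P_{k_*}(\cdot,V)\mathbf 1(Z\in I)\}$. For $z\in I$, let $\hat f(\cdot,z)$ be the element nearest to it in a fixed finite $\delta$-net of $\mathcal H$, with distances measured in the sup-norm. Set
$$w(v,z):=\frac{\int_0^1\hat f(v,t)\,dt}{\hat f(v,z)},\qquad u:=f^V-wf.$$
Then
$$\theta(z)=\int wh\,dv+\int Gu\,dv.\tag{3.3}$$
The first integral is estimated by inverse weighting. The remaining steps estimate the second.

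*Step 3: Nearly unbiased estimate of $1/f_\eta$.* Fix a dyadic $\eta\in[\eta_*,1]$. For $z$ in a dyadic interval $I$ of length $\eta$, put
$$\hat e^{(i)}_l(v,z):=D_l1-\eta^{-1}\mathbb A_i\{D_l(v,V)\mathbf 1(Z\in I)/\hat f_I(V)\}.$$
Let $L$ be the smallest integer with $2^{-\gamma L}\le\eta$, and let $L':=L+\lceil(p/\gamma)\log_2(L+1)\rceil$. Define
$$\hat W_\eta:=\frac1{\hat f_\eta}\Big[1+\sum_{s=1}^p\ \sum_{\substack{0\le l_1,\dots,l_s\le L\\ l_1+\dots+l_s\le L'}}\ \prod_{i=1}^s\hat e^{(i)}_{l_i}\Big].\tag{3.4}$$

*Step 4: Bias corrections.* Let $K$ be the largest integer with $2^{-\gamma K}\ge\varepsilon$. For $0\le k\le K$, set
$$A_k:=\min(\delta,2^{-\gamma k}),\qquad\rho_k:=\varepsilon/A_k,\qquad\tau_k:=[1+\min(K-k,|k-K/2|)]^{-2}.$$
Let $\eta_k$ be the largest dyadic length not exceeding $\rho_k\tau_k$. For small $\varepsilon$ we have $\eta_k\ge\eta_*$.

The reason for this choice is that $D_ku$ has size $A_k$. In the corresponding part of (3.3), $G$ is therefore needed only with accuracy about $\rho_k$. By monotonicity, pooling over a time interval of that length gives such accuracy.

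Introduce the vectors
$$Y_I:=\int_I\varphi(t)\,dt-w(V,Z)\varphi(Z)\mathbf 1(Z\in I),\qquad \hat U^{(i)}_{kI}(v):=\mathbb A_i\{D_k(v,V)Y_I\}.$$
With $I$ running over dyadic intervals of length $\eta_k$ and $j$ over the main sample, put
$$\hat b_k:=\frac1{n\eta_k}\sum_I\sum_{j=1}^n\Delta_j\mathbf 1(Z_j\in I)\,\hat W_{\eta_k}(V_j,Z_j)\,\hat U^{(p+1)}_{kI}(V_j).\tag{3.5}$$

*Step 5: Principal components.* In Case 1, and also whenever $\eta_k^{-3}>J$, let $R_k$ be the identity matrix. Otherwise let $\hat\Gamma_k$ be the symmetric part of
$$\int\hat U^{(p+2)}_{k,[0,1]}(v)\,[\hat U^{(p+3)}_{k,[0,1]}(v)]^\top dv.$$
Each dyadic interval of length $\eta_k$ corresponds to a diagonal block of $\hat\Gamma_k$, of size $\alpha J\eta_k\ge\eta_k^{-2}$. Let $R_k$ be the block-diagonal projection onto the $\eta_k^{-2}$ leading eigenvectors of each block.

Finally, set
$$\tilde F(z):=\varphi(z)^\top\Big[n^{-1}\sum_{j=1}^n\Delta_jw(V_j,Z_j)\varphi(Z_j)+\sum_{k=0}^KR_k\hat b_k\Big],\tag{3.6}$$
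and let $\hat F$ be the $L_2$-projection of $\tilde F$ onto the closed convex set $\mathcal F(\alpha,Q)$.

**THEOREM 3.1.** *Let Assumptions 1 and 2 hold with known $(\alpha,Q,\gamma,c_*,c^*)$, and let $\beta\in\{0,1\}$. In each of the three models, for all sufficiently large $n$ and $m^*$,*
$$\sup\mathbb E\|\hat F^{(\beta)}-(F^X)^{(\beta)}\|^2\le C\,[\varepsilon(n,m^*)]^{2(\alpha-\beta)/\alpha}.$$
*Hence (2.2) gives the exact order of $\mathcal R_\beta(n,m)$.*

The estimator does not require knowledge of the distribution of $V$. Averaging over the randomization in Step 1 gives a nonrandomized estimator whose risk is no larger.

## 4. Size of the extra sample.

With known $f$, the minimax rate is $n^{-2(\alpha-\beta)/(2\alpha+1)}$. Define
$$\kappa:=\frac1{2+a}\times\begin{cases}2+a,& r\le2+a,\\ r,&2+a\le r\le4+a,\\ (4+a+r)/2,&4+a\le r\le4+3a,\\ r-a,& r\ge4+3a.\end{cases}$$

**COROLLARY 4.1.** *Let Assumptions 1 and 2 hold and $n,m^*\to\infty$. In each of the three models and for $\beta\in\{0,1\}$,*
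$$\mathcal R_\beta(n,m)=O\big(n^{-2(\alpha-\beta)/(2\alpha+1)}\big)\quad\text{if and only if}\quad\liminf m^*/n^\kappa>0.$$

Three consequences are worth noting.

First, the conclusion of Theorem 3.2 of Efromovich (2021), that $m\asymp n$ preserves the rate, extends to dependent CSC exactly when $\gamma\ge d\alpha/(2\alpha+1)$. For the scalar $V$ considered in that paper, $\gamma=1/2$ suffices for every $\alpha\ge2$, with no smoothness in $z$. On the other hand, $\kappa\to\infty$ as $\gamma\to0$.

Second, the monitoring density need not be estimated as accurately as the cdf. Take $\alpha=2$ and a density that is Lipschitz in $(v,z)$. The analogue of the plug-in condition (3.16) of Efromovich (2021) is then $m\gg n^{2(d+3)/5}$. The exponents compare as follows.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\kappa$ | 1 | 1 | 1.2 | 1.6 | 1.9 | 2.2 |
| Plug-in condition | 1.6 | 2 | 2.4 | 2.8 | 3.2 | 3.6 |

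Third, let $r>4+3a$ and $m=n^x$. Under missing, as $x$ increases from zero, the rate is governed in turn by $\varepsilon_2$, $\varepsilon_3$, $\varepsilon_4$, $\varepsilon_5$ and $\varepsilon_1$. The change points are
$$\frac{5+2a+r}{3+2a+3r}<\frac{4+a+r}{a+r}<\frac{4+a+r}{r-a}<\frac{r-a}{2+a}.$$
In the third regime $m\gg n$, and yet the rate depends only on $m$, although only the main sample contains information about the lifetime.

## 5. Possible extensions.

We have determined rates, and sharp constants remain open. The estimator uses $\alpha$ and $\gamma$, and we do not claim adaptation to them. It would also be of interest to know how much $\kappa$ decreases when $F^{X|V}$ is assumed smooth in $v$.

## APPENDIX: PROOFS

### A.1. Proof of Theorem 2.1.

By reflection, LMCSC need not be treated separately. For CSC without missing we may enlarge the extra sample to size $m^*$, and so assume that $m\ge n$. In this situation $\varepsilon_2$ may be omitted from (2.1), because $\varepsilon_2\le\varepsilon_1$ if $r\le3$ and $\varepsilon_2\le\min(\varepsilon_3,\varepsilon_4)$ if $r\ge1$. We prove the bound for each term of (2.1), assuming that this term attains the maximum, and we call it $\varepsilon$. In particular, $\varepsilon\ge\varepsilon_1$.

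**LEMMA A.1.** *Let $\nu$ be a measure of mass at most 2. For a function $s$ with $|s|\le2/3$ and $\int s\,d\nu=0$, let $\mathbb P_s$ be the law of a Poisson process with intensity $(1+\lambda s)\,d\nu$, where $\lambda$ is an unobserved symmetric random sign. The Kullback–Leibler divergence between two such laws satisfies*
$$\mathrm{KL}(\mathbb P_s,\mathbb P_{s'})\le C\|s\otimes s-s'\otimes s'\|^2_{L_2(\nu^2)}.$$

*Proof.* At a configuration $x_1,\dots,x_k$, the density of $\mathbb P_s$ with respect to $\mathbb P_0$ is
$$\mathcal L_s=\tfrac12\prod_i(1+s(x_i))+\tfrac12\prod_i(1-s(x_i))=\sum_{|T|\text{ even}}\ \prod_{i\in T}s(x_i)\ge3^{-k}.$$
Given $k$, the products for different sets $T$ are orthogonal under $\mathbb P_0$. If $\nu$ has mass $\mu$, then $\mathbb E_0\{3^k\binom kj\}=e^{2\mu}(3\mu)^j/j!$. Hence
$$\mathrm{KL}\le\mathbb E_0\{3^k(\mathcal L_s-\mathcal L_{s'})^2\}=e^{2\mu}\sum_{j\ge1}\frac{3^{2j}}{(2j)!}\|s^{\otimes2j}-s'^{\otimes2j}\|^2_{L_2(\nu^{2j})}.$$
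By telescoping, the $j$th norm is at most $j2^{j-1}\|s\otimes s-s'\otimes s'\|$. ∎

*Common scheme.* Divide $[1/4,3/4]$ into $J:=\lceil\varepsilon^{-a}\rceil$ equal windows. Fix a nonzero $C^\infty$ function $\phi$, supported inside $(0,1)$, with $|\phi|\le1$ and $\int\phi=0$. Let $\phi_j$ be its copy on the $j$th window, with the same height.

For each $\omega\in\{0,1\}^J$ we construct a prior on distributions satisfying Assumptions 1 and 2, under which $F^X$ equals a nonrandom cdf $F_\omega$. On the $j$th window, $F_\omega$ will depend only on $\omega_j$. Its two versions will agree at the ends of the window and have squared $L_2$-distance at least $c\varepsilon^2/J$. By the Poincaré inequality, the squared distance between their derivatives is at least $c\varepsilon^2J$.

Suppose that the marginal laws of the data for neighboring $\omega$ are within $1/2$ in total variation. Then Assouad's lemma gives the lower bound $c\varepsilon^2J^{2\beta}$, which is (2.2). Le Cam's two-point bound gives the same conclusion if this closeness holds for two opposite vertices of the cube. See Tsybakov (2009, Chapter 2) for both bounds.

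We may replace the sample sizes by independent Poisson variables with means $n$ and $m$. Their law is the same under all hypotheses, and each is at least its mean with probability at least $1/2$. So the original total variation is at most four times the Poissonized one. It therefore suffices to make the Kullback–Leibler divergence small. Below, $c_0$ is a sufficiently small constant.

If $g$ is a linear combination of the $\phi_j$ with coefficients bounded by $c_0\varepsilon$, its derivatives up to order $\alpha$ are bounded by $Cc_0$. Consequently, for any fixed smooth $\Phi$ with $\Phi(z,0)=z$, the function $\Phi(z,g(z))$ satisfies the Sobolev restriction.

*The term $\varepsilon_1$.* Put $g:=c_0\varepsilon\sum_j\omega_j\phi_j$. If $n\le m$, take $f=1$ and $F^{X|V}=z+g$. If $m<n$, so that the model is RMCSC, take $f=1+g$ and $F^{X|V}=z/(1+g)$. Then $h=z$, and the main sample is uninformative. In both cases the divergence between neighbors is at most $Cc_0^2\min(n,m)\varepsilon^2/J\le Cc_0^2$.

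*The terms $\min(\varepsilon_3,\varepsilon_4)$ and $\varepsilon_5$.* Here $\varepsilon_1\le\varepsilon\le\varepsilon_3$, and so $\max(n,m)\le\varepsilon^{-r}$. Divide $[0,1]^d$ into $N:=\lceil\varepsilon^{-1/\gamma}\rceil^d$ equal cubes. Fix a nonzero smooth function $\chi$, supported inside the unit cube and odd about its center, with $|\chi|\le1$. Let $\chi_i$ be its copy on the $i$th cube. With independent symmetric signs $\lambda_i$, set
$$\zeta:=\sum_i\lambda_i\chi_i,\qquad g:=c_0\varepsilon\sum_j(2\omega_j-1)\phi_j,\qquad q(z):=z(1-z)/2,$$
$$f(v,z):=1+\zeta(v)g(z),\qquad F^{X|V}(z|v):=\frac{z+\zeta(v)q(z)}{1+\zeta(v)g(z)}.$$
Then $V$ is uniform and $\|f(\cdot,z)-1\|_\gamma\le Cc_0$. The numerator of $F^{X|V}$ has derivative at least $1/2$, and $|g|+|g'|\le Cc_0$. Thus $F^{X|V}$ increases from 0 to 1. By the symmetry of $\chi$,
$$F_\omega(z)=\int\frac{z-g(z)q(z)\chi^2(v)}{1-g^2(z)\chi^2(v)}\,dv.$$
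This does not depend on the signs, has the form $\Phi(z,g(z))$, and has the required separation.

The Poissonized data in different cubes are independent. In the $i$th cube they have the form described in Lemma A.1, with the following $\nu$ and $s$.

| Observation | Density of $\nu$ | $s$ |
|---|---|---|
| Main, $\Delta=1$ | $nz$ | $\chi_i(v)(1-z)/2$ |
| Main, $\Delta=0$ | $n(1-z)$ | $\chi_i(v)[g(z)/(1-z)-z/2]$ |
| Extra | $m$ | $\chi_i(v)g(z)$ |

The mass of $\nu$ is at most $(n+m)/N\le2$. Under RMCSC the second row is deleted, and the number of missed observations is an independent Poisson variable with mean $n/2$ under every hypothesis.

Compare two functions $g$ and $\bar g$. Pairs of main observations contribute nothing to the norm in Lemma A.1 under RMCSC. Without missing, they contribute at most $Cn^2N^{-2}\|g-\bar g\|^2$ to its square, and in that model $n\le m$. Summing over cubes gives
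$$\mathrm{KL}\le CN^{-1}\big[nm\|g-\bar g\|^2+m^2\|g\otimes g-\bar g\otimes\bar g\|^2\big].$$
For neighbors, this is at most $Cc_0^2[nm\varepsilon^{2+a+r}+m^2\varepsilon^{4+a+r}]$. It is therefore at most $Cc_0^2$ when $\varepsilon=\min(\varepsilon_3,\varepsilon_4)$.

For opposite vertices, $\bar g=-g$ and the second term vanishes. The divergence is then at most $Cc_0^2nm\varepsilon^{2+r}$, which equals $Cc_0^2$ when $\varepsilon=\varepsilon_5$.

*The term $\varepsilon_2$ under RMCSC.* Here $m^2=\varepsilon^{-2-a-(r+1)/2}$ and $m\ge\varepsilon^{-2-a}$, so that $m\le\varepsilon^{-(r+1)/2}$. Put $\ell:=\varepsilon^{1/2}$. Since $\alpha\ge2$, we have $\ell J\le C$. Use $N:=\lceil\ell^{-1/\gamma}\rceil^d$ cubes, and let $\psi$ be the 1-periodic extension of $\phi$.

Set $g:=\sum_j\omega_j\phi_j$ and $y_i:=z/\ell-i/N$. On the $i$th cube, with independent symmetric signs $\lambda_{ik}$, define
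$$f(v,z):=1+c_0\ell\,\lambda_{i\lfloor y_i\rfloor}\chi_i(v)\big[g(z)\psi'(y_i)+\ell g'(z)\psi(y_i)\big],\qquad F^{X|V}:=z/f.$$
The bracket equals $\ell\,\partial_z[g\psi(y_i)]$, and $\psi$ vanishes near the integers. Hence $f$ is smooth and $V$ is uniform. Also $\|f(\cdot,z)-1\|_\gamma+|\partial_zf|\le Cc_0$. Thus Assumption 2 holds and $F^{X|V}$ is a cdf. Since $h=z$, the main sample is uninformative.

The shifts $i/N$ make $F_\omega$ smooth. To verify this, let $x(z):=(g(z),\ell g'(z))$, so that $|x^{(j)}|\le CJ^j$ for $j\le\alpha$. For $x\in\mathbb R^2$, write $t(x,y):=x_1\psi'(y)+x_2\psi(y)$ and
$$\Theta(x,y):=\int\frac{\chi^2(v)t^2(x,y)}{1-c_0^2\varepsilon\chi^2(v)t^2(x,y)}\,dv,\qquad\bar\Theta(x,y):=\frac1N\sum_{i=1}^N\Theta(x,y-i/N).$$
By the symmetry of $\chi$,
$$F_\omega(z)=z\,[1+c_0^2\varepsilon\,\bar\Theta(x(z),z/\ell)].$$
Each derivative of $\Theta$ is bounded uniformly in $\varepsilon$ on the relevant set. The Fourier series of $\bar\Theta$ in $y$ contains only frequencies divisible by $N$. Hence each derivative of $\bar\Theta$ that involves $y$ is $O(N^{-k})$ for every fixed $k$. As $N\ge\ell^{-r}$, the chain rule gives $|F_\omega^{(\alpha)}|\le Cc_0^2\varepsilon J^\alpha\le Cc_0^2$.

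The Gram matrix of $(\psi',\psi)$ is positive definite, so $\bar\Theta(x,y)\ge c|x|^2$ for large $N$. Together with $\bar\Theta(0,y)=0$, this gives the separation.

Each sign acts on a cell of volume at most $\ell/N$. On such a cell Lemma A.1 applies with mass at most $m\ell/N\le1$ and $|s|\le Cc_0\ell$. At most $CN/(J\ell)$ cells meet a given window. For neighbors we obtain
$$\mathrm{KL}\le C\frac N{J\ell}\Big(\frac{m\ell}N\Big)^2c_0^4\ell^4\le Cc_0^4m^2\varepsilon^{2+a+(r+1)/2}=Cc_0^4.$$
Theorem 2.1 is proved. ∎

### A.2. Auxiliary results for the estimator.

Below, $\Lambda$ denotes a generic quantity of the form $C\ln^C(1/\varepsilon)$.

*The pilot.* On each cube, the raw estimate in Step 2 is a polynomial. Its rescaled coefficients are averages of variables whose absolute values and variances are at most $C\delta^{-r}/\varepsilon$. By Bernstein's inequality and (3.1), each deviates from its mean by more than $\delta$ with probability at most
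$$2\exp(-cm\varepsilon\delta^{r+2})\le2\exp(-c\delta^{-1/2}).$$
The bias is $O(\delta)$, and the number of coefficients is polynomial in $1/\varepsilon$. Thus $\|\hat f-f\|_\infty\le C\delta$ outside an event of probability at most $\varepsilon^2$. Since $\|\hat F-F^X\|\le1$, that event contributes at most $\varepsilon^2$ to the MISE of the cdf.

From now on we condition on a pilot satisfying this inequality. Products and ratios of elements of $\mathcal H$ have bounded Hölder norms. Hence $w$ is bounded, and both $u$ and $e:=1-f_\eta/\hat f_\eta$ are $O(\delta)$ and have bounded Hölder norms in $v$. In particular,
$$\|D_ku\|_\infty\le CA_k,\qquad\|u-P_Ku\|_\infty\le C\varepsilon,\qquad\|D_le\|_\infty\le C2^{-\gamma l}.\tag{A.1}$$
Note also that $N_k\le A_k^{-r}$, that $\mathbb E\hat e^{(i)}_l=D_le$, and that
$$U_{kI}(v):=\mathbb E\hat U^{(i)}_{kI}(v)=\int_I\varphi(z)D_ku(v,z)\,dz.$$

**LEMMA A.2.** *We have $|f_\eta\mathbb E\hat W_\eta-1|\le C\eta$. Further, $\hat W_\eta-\mathbb E\hat W_\eta=\sum_{t=1}^pW_t$, where for all $(v,z)$ and all $\psi\in L_2(dv\,dz)$,*
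$$\mathbb EW_t^2(v,z)\le\frac{\Lambda_t\,\eta^{-r}}{(m\eta)^t},\qquad\mathbb E\langle\psi,W_t\rangle^2\le\frac{\Lambda_t\|\psi\|^2\,\eta^{-r(t-1)/t}}{m\,(m\eta)^{t-1}}.\tag{A.2}$$
*Here $\Lambda_1=C$, and $\Lambda_t=\Lambda$ for $t\ge2$.*

*Proof.* The factors in (3.4) are independent. Without the restriction involving $L'$, the $s$th inner sum would have mean $(P_Le)^s=e^s+O(\eta)$. By (A.1), the restriction changes this mean by at most $C(L+1)^p2^{-\gamma L'}\le C\eta$. Also $\hat f_\eta^{-1}\sum_{s=0}^pe^s=(1-e^{p+1})/f_\eta$ and $\delta^{p+1}\le\varepsilon\le2\eta$. This proves the first assertion.

Put $\xi^{(i)}_l:=\hat e^{(i)}_l-D_le$. The variable $\langle\psi,\xi^{(i)}_l\rangle$ is a centered average of $-(D_l\psi_\eta/\hat f_\eta)(V,Z)$. This fact and the kernel bounds give
$$\mathbb E[\xi^{(i)}_l(v,z)]^2\le\frac{CN_l}{m\eta},\qquad\mathbb E\langle\psi,\xi^{(i)}_l\rangle^2\le\frac{C\|\psi\|^2}m.\tag{A.3}$$
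The same bounds hold for $\sum_{l'\le l}\xi^{(i)}_{l'}$, in which $P_l$ replaces $D_l$.

Expand the products in (3.4), and let $W_t$ collect the terms with exactly $t$ factors $\xi$. For $t=1$, sum first over the level of the random factor, which is at most $L$. Then use (A.3), $N_L\le C\eta^{-r}$ and $\sum_l\|D_le\|_\infty\le C$.

For $t\ge2$ there are at most $\Lambda$ terms. In each, the product of the $N_{l_i}$ over the random factors is at most $2^{dL'}\le\Lambda\eta^{-r}$. Independence gives the first bound in (A.2). For the second, condition on all random factors except one with the largest level. Apply the second bound in (A.3) to that factor, and the first bound to the others, whose levels sum to at most $(t-1)L'/t$. ∎

Set $\Gamma_k:=\int U_{k,[0,1]}U_{k,[0,1]}^\top\,dv$. By Bessel's inequality, $|U_{k,[0,1]}(v)|\le CA_k$, and so $\operatorname{tr}\Gamma_k\le CA_k^2$.

**LEMMA A.3.** *With $N:=N_k$,*
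$$\mathbb E\|\hat\Gamma_k-\Gamma_k\|\le C\Big[A_k\sqrt{\frac Jm}+\frac{\sqrt{JN}}m+\frac{J^2}m+\frac{J^2N\ln(2N)}{m^2}\Big].$$

*Proof.* Let the vector $\mathbf q(v)$ list an orthonormal basis of the range of $D_k$, and put $Y:=Y_{[0,1]}$. Then $|\mathbf q|^2\le CN$, $|Y|^2\le CJ$, and $\mathbb E\{(x^\top Y)^2|V\}\le C$ for unit vectors $x$. Let $\hat B_1$ and $\hat B_2$ be the averages of $\mathbf q(V)Y^\top$ over the two subsamples, and let $B$ be their mean. We have $\Gamma_k=B^\top B$, and $\hat\Gamma_k-\Gamma_k$ is the symmetric part of
$$(\hat B_1-B)^\top\hat B_2+B^\top(\hat B_2-B).\tag{A.4}$$

Fix a matrix $M$ of the same size as $B$. For unit vectors $x$ and $y$, the quantity $x^\top(\hat B_i-B)^\top My$ is a centered average of $(x^\top Y)(\mathbf q(V)^\top My)$. This variable has variance at most $C\|M\|^2$ and is bounded by $C\sqrt J\sup_v|M^\top\mathbf q(v)|$. An operator norm is at most twice the maximum over $1/4$-nets of the two unit spheres, and each net may be chosen with at most $9^{\alpha J}$ points (Vershynin (2018), Chapter 4). Bernstein's inequality and a union bound give
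$$\mathbb E\|(\hat B_i-B)^\top M\|\le C\|M\|\sqrt{J/m}+CJ^{3/2}m^{-1}\sup_v|M^\top\mathbf q(v)|.\tag{A.5}$$

For $M=B$, both $\|M\|$ and the supremum are at most $CA_k$. For $M=\hat B_2$, the supremum is at most $C\sqrt JN/m$ times the largest number of observations in a dyadic cube of side $\min(1,2^{1-k})$. The expectation of that number is at most $C(m/N+\ln(2N))$.

It remains to bound $\mathbb E\|\hat B_2\|$. Write $\hat B_2-B=m_0^{-1}\sum_j\Xi_j$ with independent centered matrices $\Xi_j$, and let $\|\cdot\|_F$ be the Frobenius norm. The moment bounds above give
$$\|\mathbb E\Xi_1^\top\Xi_1\|\le CN,\qquad\|\Xi_1\|_F^2\le CNJ,\qquad\mathbb E\|\Xi_1^\top\Xi_2\|_F^2\le CJ\,\mathbb E\|\Xi_2\|_F^2\le CJ^2N.$$
Split $m_0^{-2}\sum_{i,j}\Xi_i^\top\Xi_j$ into its mean, its centered diagonal part and its off-diagonal part. Bounding the last two in the Frobenius norm, we obtain
$$\mathbb E\|\hat B_2-B\|^2\le C\Big[\frac Nm+\frac{NJ}{m^{3/2}}+\frac{J\sqrt N}m\Big]\le\frac{C(N+J^2)}m,$$
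because $J^2\le m$. Now apply (A.5) to both terms of (A.4), conditionally on $\hat B_2$ for the first one. ∎

### A.3. Proof of Theorem 3.1.

*Summation over levels.* Put $\mu_k:=\min(\rho_k/\sqrt\varepsilon,\sqrt\varepsilon/\rho_k)$. If $A_k=\delta$, then $\rho_k\le\varepsilon^{2/3}$ and $\mu_k\le\varepsilon^{1/6}$. Otherwise $\rho_k\asymp2^{-\gamma(K-k)}$ and $\mu_k\asymp2^{-\gamma|k-K/2|}$. Hence, for any fixed $c_1,c_2>0$,
$$\sum_k\tau_k+\sum_k\tau_k^{-c_1}(\rho_k^{c_2}+\mu_k^{c_2})\le C.\tag{A.6}$$
Call a nonnegative sequence $(x_k)_{k\le K}$ *admissible* if $\sum_k\sqrt{x_k}\le C\varepsilon$. The following sequences are admissible:
$$\varepsilon^2\tau_k^2,\qquad\varepsilon^2\tau_k^{-c_1}\rho_k^{c_2},\qquad\varepsilon^2\tau_k^{-c_1}\mu_k^{c_2},\qquad\Lambda\varepsilon^{2+c_2}.$$
By Minkowski's inequality, a sum over $k$ of random vectors with admissible second moments has second moment $O(\varepsilon^2)$. We use repeatedly that $A_k\eta_k\asymp\varepsilon\tau_k$, that $\tau_k^{-1}\le\Lambda$, and that $A_k\le\delta$, where $\delta$ is a positive power of $\varepsilon$.

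*Bias.* Let $I$ be a dyadic interval of length $\eta\ge\eta_*$, and put $\pi_I:=\mathbb P(X\in I)$. For $z\in I$, both $G(v,z)$ and $h_I(v)/f_I(v)$ are weighted averages of $F^{X|V}(\cdot|v)$ over subsets of $I$. By monotonicity, they lie between its values at the ends of $I$. Integrating with respect to $f^V\ge c_*$ gives
$$\int|G(v,z)-h_I(v)/f_I(v)|\,dv\le C\pi_I.\tag{A.7}$$
Similarly, $|\theta-F^X|\le\pi_I$ on $I$. The norm of the lifetime density $f^X$ is bounded over $\mathcal F(\alpha,Q)$, and by the Cauchy–Schwarz inequality
$$\sum_I\eta\pi_I^2\le\eta^2\|f^X\|^2\le C\eta^2.\tag{A.8}$$
Thus $\|\theta-F^X\|\le C\varepsilon$. The distance from $F^X$ to the span of $\varphi$ is at most $CJ^{-\alpha}\le C\varepsilon$. It therefore suffices to show that the bracket in (3.6) estimates $\int\varphi\theta\,dz$ with mean squared error $O(\varepsilon^2)$.

The first term of the bracket is unbiased for $\iint\varphi wh$ and has total variance at most $CJ/n\le C\varepsilon^2$. For the second term, set
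$$\hat G_k:=h_{\eta_k}\hat W_{\eta_k},\qquad G_k:=\mathbb E\hat G_k,\qquad b_k:=\mathbb E\hat b_k=\iint\varphi\,G_k\,D_ku\,dv\,dz.$$
By Lemma A.2 and (A.7), $G_k$ is bounded, and $\int|G_k-G|\,dv\le C(\pi_I+\eta_k)$ on each dyadic $I$ of length $\eta_k$. In particular,
$$\|G_k-G\|^2\le C\eta_k.\tag{A.9}$$
Bessel's inequality, (A.1) and (A.8) give
$$\Big|\sum_kb_k-\iint\varphi\,Gu\Big|\le C\varepsilon+C\sum_kA_k\eta_k\le C\varepsilon.$$
In view of (3.3), it remains to bound $\sum_k(b_k-R_kb_k)$ and $\sum_kR_k(\hat b_k-b_k)$.

*Loss from projection.* Only Case 2 with $\eta_k^{-3}\le J$ needs attention. There $\rho_k^3\ge c\varepsilon$, and so $A_k\le C\rho_k^2$. By (3.2), $J/m\le C\varepsilon^4$ and $JN_k/m^2\le C\varepsilon^4\rho_k^r$. Since $r>4$, Lemma A.3 yields
$$\mathbb E\|\hat\Gamma_k-\Gamma_k\|\le C\varepsilon^2[A_k+\rho_k^{r/2}+\Lambda J\varepsilon^2]\le C\varepsilon^2\rho_k^2.$$

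Let $b_{kI}$ and $\Gamma_{kI}$ be the blocks of $b_k$ and $\Gamma_k$ corresponding to $I$. On $I$ the function $G_k$ does not depend on $z$, so $b_{kI}=\int G_kU_{kI}\,dv$. The Cauchy–Schwarz inequality gives
$$(x^\top b_{kI})^2\le Cx^\top\Gamma_{kI}x\quad\text{for all }x.$$
Take for $x$ the unit vector in the direction of the discarded part of $b_{kI}$. It is orthogonal to the $\eta_k^{-2}$ leading eigenvectors of the estimated block. By Weyl's inequality,
$$x^\top\Gamma_{kI}x\le\eta_k^2\operatorname{tr}\Gamma_{kI}+2\|\hat\Gamma_k-\Gamma_k\|.$$
Summing over the $1/\eta_k$ blocks, we get the admissible bound
$$\mathbb E|b_k-R_kb_k|^2\le C(A_k^2\eta_k^2+\varepsilon^2\rho_k^2/\eta_k)\le C\varepsilon^2(\tau_k^2+\rho_k/\tau_k).$$

*Stochastic error.* Omit the superscript $p+1$. Write $\hat b_k-b_k=S_{k1}+S_{k2}+S_{k3}+S_{k4}$, where, with $G_k$ and $\hat G_k$ evaluated on $I$,
$$S_{k1}:=\hat b_k-\sum_I\int\hat G_k\hat U_{kI}\,dv,\qquad S_{k2}:=\sum_I\int G_k(\hat U_{kI}-U_{kI})\,dv,$$
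$$S_{k3}:=\sum_I\int(\hat G_k-G_k)(\hat U_{kI}-U_{kI})\,dv,\qquad S_{k4}:=\sum_I\int(\hat G_k-G_k)U_{kI}\,dv.$$
We treat these terms in turn, dropping the index $k$ from $A,N,\eta,\rho,\tau,\mu$.

*The term $S_{k1}$.* Given the extra sample, this is a centered average over the main sample. Lemma A.2 and $m\eta\ge c/\varepsilon$ imply $\mathbb E\hat W_\eta^2\le C(1+\eta^{-r-1}/m)$. For a unit vector $x$,
$$\mathbb E(x^\top\hat U_{kI}(v))^2\le C(\eta A^2+N/m)\int_I(x^\top\varphi)^2dz.$$
The intervals are disjoint, and $\hat W_\eta$ is independent of $\hat U_{kI}$. Therefore
$$\mathbb E(x^\top S_{k1})^2\le C\Big[\frac{A^2}n+\frac{A^2\eta^{-r-1}}{nm}+\frac{N\eta^{-r-2}}{nm^2}+\frac N{nm\eta}\Big].\tag{A.10}$$
As $R_k$ is independent of $S_{k1}$, the moment $\mathbb E|R_kS_{k1}|^2$ is at most the rank of $R_k$ times the right side of (A.10).

Multiply the first three terms by $J$. By (3.1) and $\delta^{r+5/2}=\varepsilon^{1+a}$, the results are at most
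$$C\varepsilon^2\delta^2,\qquad\Lambda\varepsilon^{1-a}\delta^{r+3}=\Lambda\varepsilon^2\delta^{1/2},\qquad\Lambda J\delta^2/m\le\Lambda\varepsilon^2\delta^2.$$
All three are admissible.

The fourth term is at most $C\varepsilon^{-r}\rho^{r-1}/(nm\tau)$. In Case 1 the rank is $\alpha J$, and the product is at most $C\varepsilon^2\rho^{r-1}/\tau$. In Case 2 the rank is at most $\alpha\eta^{-3}$, and the product is at most $C\varepsilon^2\rho^{r-4}/\tau^4$. Both bounds are admissible, the latter by (3.2).

*The term $S_{k2}$.* For a fixed function $H(v,z)$, let $T(H)$ be the centered $\mathbb A_{p+1}$-average of
$$\int\varphi(z)H(V,z)\,dz-w(V,Z)\varphi(Z)H(V,Z).$$
The map $T$ is linear, and
$$\mathbb E|T(H)|^2\le CJ\|H\|^2/m.\tag{A.11}$$
We have $S_{k2}=T(D_kG_k)$. In Case 2 its second moment is at most $C\varepsilon^4$, which is admissible. In Case 1 all $R_k$ are identities, and we sum before applying (A.11). By (A.9) and (A.6),
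$$\Big\|\sum_kD_kG_k\Big\|\le\|P_KG\|+\sum_k\|G_k-G\|\le C.$$
Hence $\mathbb E|\sum_kS_{k2}|^2\le CJ/m\le C\varepsilon^2$.

For the last two terms we use only $\|R_k\|\le1$ and the following inequality:
$$\Omega_t:=Jm^{-t-1}\varepsilon^{-t-rt/(t+1)}\le C\varepsilon^{2+2a/3},\qquad2\le t\le p.\tag{A.12}$$
To check it, take the geometric mean, with weights $1/3$ and $2/3$, of the two lower bounds for $m$ in (3.1). This gives $m\ge\varepsilon^{-(3/2+r/6+2a/3)}$. Also $J/m^2\le C\varepsilon^{2+(r+1)/2}$. Thus $\Omega_t$ is at most $C$ times $\varepsilon$ raised to the power
$$2+\frac{2a(t-1)}3+\frac{t-2}2+\frac{r(t-1)(t-2)}{6(t+1)},$$
and (A.12) follows.

*The term $S_{k3}$.* We have $S_{k3}=\sum_tT(D_k(h_\eta W_t))$, and the $W_t$ are independent of $T$. The function $D_k(h_\eta W_t)$ is a step function in $z$ with values in the range of $D_k$. Such functions form a space of dimension at most $CN/\eta$. We may apply the first bound in (A.2) directly, or the second bound to an orthonormal basis of this space. By (A.11), the $t$th summand has second moment at most
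$$\frac{C\Lambda_tJ}{m(m\eta)^t}\min\big(\eta^{-r},\ A^{-r}\eta^{-r(t-1)/t}\big).$$
For $t=1$, (3.1) bounds this by
$$C\varepsilon^{2+(r+1)/2}\tau^{-r-1}\min(\rho^{-r-1},\varepsilon^{-r}\rho^{r-1})\le C\varepsilon^2\tau^{-r-1}\mu,$$
where we used $r\ge2$. For $t\ge2$, the minimum is at most the weighted geometric mean $(A\eta)^{-rt/(t+1)}$, and so the second moment is at most $\Lambda\Omega_t$. All these bounds are admissible.

*The term $S_{k4}$.* Its $j$th coordinate is $\sum_t\langle\varphi_jh_\eta D_ku,W_t\rangle$, and $\|\varphi_jh_\eta D_ku\|\le CA$. By (A.2), the contribution of $W_t$ has second moment at most
$$\Lambda JA^2m^{-t}\eta^{-(t-1)-r(t-1)/t}.$$
For $t=1$ this is at most $\Lambda\varepsilon^2\delta^2$. For $t=2$ it is at most $\Lambda\varepsilon^{3/2}\delta^{3+r/2}\le\Lambda\varepsilon^2\delta$. For $t\ge3$ it is at most $\Lambda\Omega_{t-1}$. These bounds are admissible as well.

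*Conclusion.* Projection onto $\mathcal F(\alpha,Q)$ does not increase the distance to $F^X$. Removing the conditioning on the pilot, we obtain $\mathbb E\|\hat F-F^X\|^2\le C\varepsilon^2$.

For the density, apply the interpolation inequality
$$\|g'\|\le C\|g\|^{1-a}(\|g\|+\|g^{(\alpha)}\|)^a$$
to $g=\hat F-F^X$. The last factor is bounded because both cdfs belong to $\mathcal F(\alpha,Q)$. Jensen's inequality then gives $\mathbb E\|g'\|^2\le C\varepsilon^{2(1-a)}$. Theorem 3.1 is proved. ∎

### A.4. Proof of Corollary 4.1.

By Theorems 2.1 and 3.1, the stated rate holds if and only if $\varepsilon(n,m^*)=O(n^{-1/(2+a)})$. Solving this for each term of (2.1), we find that $m^*$ must be at least of order $n^{x/(2+a)}$, and that this suffices, where
$$x=\max\{2+a,\ (5+2a+r)/4,\ \min(r,(4+a+r)/2),\ r-a\}.$$
The second entry is at most the first if $r\le3+2a$, and at most the third otherwise. Comparing the other three entries gives $x=(2+a)\kappa$. ∎
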